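# Low Regret Multiplies Matrices: The Running Time of Online Convex Optimization on the Spectral-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation-oracle methods for online convex optimization are motivated by the spectral-norm ball, where separation takes a rank-one SVD and projection takes a full one. We ask whether any method is faster on this set than projected gradient descent at the same regret. We prove that every learner with normalized average regret $\epsilon$ against adaptive adversaries on the $N\times N$ ball performs $\Omega(\epsilon^{-2})$ approximate matrix multiplications. With constant-factor overhead, it multiplies a fixed Gaussian matrix of order $\Omega(N)$ by that many Gaussian matrices arriving online, to any fixed relative accuracy. Blocked projected gradient descent needs the time of $\widetilde O(\epsilon^{-2})$ exact products. We also prove, unconditionally, that learners built from matrix–vector products and rank-one SVDs need $\widetilde\Omega(N\epsilon^{-2})$ of them, which matches BAGEL including its geometry factor. Finally, under the OMv conjecture, the time required on explicit $d$-dimensional ellipsoids is $d^{2-o(1)}\epsilon^{-2}$, which projection attains.

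## 1 Introduction

Projection-free online learning aims to save computation, but its guarantees usually count oracle calls. A cheap call is useful only if the learner does not need proportionally more of them. This paper studies the total running time.

**Problem Setup and Metrics.** In adversarial Constrained Online Convex Optimization (COCO), round $t\in[T]$ begins with an action $x_t$ from a convex set $\mathcal K$. A convex cost $f_t$ and a convex constraint $g_t$ are then revealed. With $\mathcal K^\star$ the set of actions satisfying all constraints, the metrics are

$$\mathtt{Regret}(T)=\sum_t f_t(x_t)-\min_{u\in\mathcal K^\star}\sum_t f_t(u),\qquad \mathtt{CCV}(T)=\sum_t (g_t(x_t))^+ .$$

Our lower bounds use linear costs and $g_t\equiv-1$. They therefore cover ordinary OCO, and they cover COCO whatever violation is permitted.

**Access Oracles.** A separation oracle (SO) confirms that a point is feasible or returns a separating hyperplane. The standard argument for this oracle is the ball $\{X\in\mathbb R^{N\times N}:\|X\|_{\rm op}\le1\}$. There a leading singular pair implements the SO, whereas projection and linear optimization involve the whole spectrum (Garber & Kretzu, 2022). Lu et al. (2025) name this set as the favorable case for their algorithm BAGEL, while noting that their theorem concerns oracle calls and not time.

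**Research Landscape.** The ball has Frobenius diameter $D=2\sqrt N$ and inradius $r=1$. For regret $O(\epsilon\sqrt N\,T)$, BAGEL makes $\widetilde O((D/r)^2\epsilon^{-2})=\widetilde O(N\epsilon^{-2})$ calls. Blocked gradient descent uses $O(\epsilon^{-2})$ projections. Each full SVD has thus been replaced by about $N$ rank-one SVDs. Oracle lower bounds cannot tell us whether this is necessary, because they hide the action set, and here the set is known.

> *Can any learner on the spectral-norm ball reach a given regret substantially faster than projected gradient descent?*

**Contributions.** We show that it cannot, unless approximate online products of Gaussian matrices are substantially easier than exact products.

1. **Low regret multiplies matrices.** Any learner can be driven to compute $\Omega(\epsilon^{-2})$ such approximate products (Theorem 2). At the optimal regret this is one product per $O(1)$ rounds. The learner is a black box, its time is amortized, and the horizon may be superpolynomial in $N$.
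2. **Optimality of BAGEL among rank-one methods.** A learner that inspects its matrices one vector at a time needs $\widetilde\Omega(N\epsilon^{-2})$ inspections, even with unlimited memory (Theorem 3). No hardness assumption is used.
3. **Exact products on other explicit sets.** Under a weighted spectral constraint, the learner computes exact worst-case matrix products. On ellipsoids it solves Online Matrix–Vector multiplication (OMv), which gives a conditionally tight time–regret tradeoff (Theorem 4 and Corollary 1).

**Paper Outlook.** Section 2 discusses earlier work, and Section 3 fixes the models. Section 4 gives the base reduction, and Section 5 derives the lower bounds. Full proofs are in the appendices.

## 2 Literature Review

**Separation-based algorithms.** Garber & Kretzu (2022) and Mhammedi (2022) obtain normalized regret $O((D/r)\sqrt T)$ with $\widetilde O(T)$ calls. Mhammedi (2025) obtains $\widetilde O(\sqrt{dT}+dD/r)$ in dimension $d$, which is no improvement here since $d=N^2$. Lu et al. (2025) combine infeasible projections with blocking and the surrogate of Sinha & Vaze (2024). For comparison, projection to inverse-polynomial accuracy takes nearly matrix multiplication time (Banks et al., 2020).

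| Reference | Learners | Bound | Work beyond $O(TN^2)$ |
|---|---|---|---|
| Zinkevich (2003), blocked | Projection | Upper | Time of $\widetilde O(\epsilon^{-2})$ exact products |
| Lu et al. (2025) | SO | Upper | $\widetilde O(N\epsilon^{-2})$ rank-one SVDs |
| Theorem 2 | All | Lower | Time of $\Omega(\epsilon^{-2})$ approximate online Gaussian products |
| Theorem 3 | Vector-access | Lower | $\widetilde\Omega(N\epsilon^{-2})$ rank-one SVDs or other reads |

*Table 1: The cost of regret $O(\epsilon\sqrt N\,T)$ on the spectral-norm ball.*

**Lower bounds for online learning.** Aggarwal (2026), Sinha (2026) and Weibel et al. (2026) prove query lower bounds for learners with a linear optimization oracle. Hazan & Koren (2016) prove time lower bounds for experts with an optimization oracle. In these works the instance is available only through oracles.

**Hardness in linear algebra.** Musco et al. (2018) reduce triangle detection to accurate spectrum approximation. The closest reduction to ours is that of Jiang et al. (2023), who prove OMv-hardness of online subspace projection and dynamic regression. Those problems prescribe each output, whereas a regret bound constrains only a sum over the horizon.

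We borrow several ideas. The connection between regret and martingales is classical (Srebro et al., 2011). Our anchor resembles the constraint reduction of Cutkosky & Orabona (2018). Iterative refinement is used as in Jiang et al. (2023). Our amplification step is a Gaussian counterpart of error correction for matrix multiplication over finite fields (Gola et al., 2024; Hirahara & Shimizu, 2025).

## 3 Preliminaries

**Notation.** For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For vectors, $\|\cdot\|$ is Euclidean. Fix

$$\mu=400,\qquad k=10^8,\qquad n=\lfloor N/(2k+2)\rfloor .$$

Asymptotic notation hides dependence on $\mu$ and $k$. For matrices of any shape, write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/n$ and $|X|=\|X\|_F/\sqrt n$. A $p\times q$ matrix is *Gaussian* if its entries are independent $\mathcal N(0,1/p)$. Normalizing zero gives zero. Unless stated otherwise, time counts real arithmetic operations, including square roots and random samples.

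**Learners.** A learner *has regret $R$* if it always plays in $\mathcal K$ and has expected regret at most $R$ against every adaptive adversary with linear costs of Euclidean (Frobenius) norm at most one. The adversary sees $x_t$ before choosing $f_t$. Every deterministic algorithm with a worst-case regret bound qualifies. A learner *has time $W$* if, after preprocessing $\mathcal K$, it uses at most $W$ operations over all $T$ rounds.

**Assumption 1 (Semidefinite action set).** The compact convex set $\mathcal K\subseteq\mathbb R^{N\times N}$ satisfies

$$\{X=X^\top:0\preceq X\preceq I\}\subseteq\mathcal K\subseteq\{X:X+X^\top\succeq0\}.$$

The spectral-norm ball satisfies this after translation by $I$. So do the matrix interval $\{0\preceq X\preceq I\}$ and the set $\{X\succeq0:\|X\|_F\le\sqrt N\}$. All three have diameter $\Theta(\sqrt N)$.

**Assumption 2 (Regret and parameters).** The learner has regret $\epsilon\sqrt N\,T$. For a sufficiently large absolute constant $N_0$, a sufficiently small absolute constant $c>0$, and an integer $m$,

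$$N\ge N_0,\qquad T\le2^{\sqrt N},\qquad \epsilon\ge T^{-1/2},\qquad 1\le m\le c\,\epsilon^{-2}.$$

The optimal regret corresponds to $\epsilon=\Theta(T^{-1/2})$.

**Online Gaussian products.** In the problem $\mathrm{OGP}(n,m,\lambda)$, an algorithm preprocesses an $n\times n$ Gaussian matrix $H$. Independent $n\times n$ Gaussian matrices $Z_1,\dots,Z_m$ then arrive. Before seeing $Z_{i+1}$, it must output $\widehat P_i$ with

$$\mathbb E\|\widehat P_i-HZ_i\|_F^2\le\lambda^2\,\mathbb E\|HZ_i\|_F^2 .$$

Sampling $s$ outer products (Drineas et al., 2006) gives $\lambda^2$ of order $n/s$, so it saves nothing. For $\lambda=1/10$ and polynomial preprocessing, we know no method polynomially faster than exact multiplication.

**Vector-access learners.** Such a learner has any number of $N\times N$ arrays and an unbounded workspace that controls its execution. Gradients arrive in an array, and actions are output from one. It has three kinds of steps.

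- It may perform any randomized computation inside the workspace.
- A *local update* replaces each entry $(u,v)$ of an array by any function of $u$, $v$, the workspace, and the entries $(u,v)$ and $(v,u)$ of all arrays.
- A *read* appends $Nb$ bits to the workspace. These bits may be any function of the workspace and all arrays.

Only reads are counted. Linear combinations, transposes, entrywise maps and rank-one updates are local. An inner product, a matrix–vector product or a leading singular pair, reported with $b$ bits per coordinate, takes $O(1)$ reads.

## 4 Base Reduction: From Regret to Correlation

Let $A,B\in\mathbb R^{kn\times n}$ and $Z_1,\dots,Z_m\in\mathbb R^{n\times n}$ be independent Gaussian matrices. An *online procedure* receives $A,B$ and produces its $i$-th output after seeing $Z_i$ and before seeing $Z_{i+1}$. Define

$$P^0(Z)=Z,\quad P^1(Z)=AZ,\quad P^2(Z)=ZB^\top,\quad P^3(Z)=AZB^\top .$$

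Then $\mathbb E|P^a(Z_i)|^2=1$ for every $a$.

We work in the leading principal submatrix of order $(2k+2)n$, padding gradients and comparators with zeros. Put

$$F=\operatorname{diag}\left(\begin{bmatrix}I_n\\A\end{bmatrix},\begin{bmatrix}I_n\\B\end{bmatrix}\right),\qquad V=\operatorname{diag}\left(\begin{bmatrix}-A^\top\\I_{kn}\end{bmatrix},\begin{bmatrix}-B^\top\\I_{kn}\end{bmatrix}\right),$$

$$U(S)=F\begin{bmatrix}I&S\\S^\top&I\end{bmatrix}F^\top,\qquad \Phi=VV^\top .$$

Since $V^\top F=0$, we have $\langle\Phi,U(S)\rangle=0$. Split the upper-right quadrant of a symmetric matrix $X$ into four *slots*,

$$\begin{bmatrix}X^0&X^2\\X^1&X^3\end{bmatrix},\qquad X^0\in\mathbb R^{n\times n}.$$

Slot $a$ of $U(S)$ is $P^a(S)$. The upper-right quadrant of $V^\top XV$ is

$$\Lambda(X)=AX^0B^\top-X^1B^\top-AX^2+X^3 .$$

We apply $\Lambda$ to any quadruple of slots.

The reduction can use a prediction of slot 3. For $\sigma\in(0,1]$, a *$\sigma$-hint* is an online procedure, with its own randomness, whose outputs satisfy

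$$\mathbb E[J_i\mid A,B,Z_{<i},J_{<i}]=0,\qquad \mathbb E|J_i-P^3(Z_i)|^2\le\sigma^2 .$$

The zero procedure is a $1$-hint.

> **Algorithm 1: Base Reduction**
>
> **Require:** a learner and a $\sigma$-hint.
>
> 1. Set $L=\lfloor T/m\rfloor$, $\ell=1/(3\sqrt m)$, $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(0,1,1,\sigma)$, $\eta_a=\mu\sigma_a\ell/L$ and $\Delta_1^a=0$. Compute $\Phi$ and $\Gamma=|\Phi|+2$.
> 2. For $i=1,\dots,m$, let $\mathcal T_i$ be the next $L$ rounds and $t_i$ the first of them.
>    - Receive $Z_i$, obtain $J_i$, and set $(J_i^0,J_i^1,J_i^2,J_i^3)=(Z_i,0,0,J_i)$.
>    - For each $t\in\mathcal T_i$, receive the action $x_t$ and set $X_t=3(x_t+x_t^\top)$. For each slot, compute
>    $$Q_t^a=\ell\sum_{j\le i}J_j^a+\Delta_t^a,\qquad G_t^a=\frac{X_t^a-Q_t^a}{|X_t^a-Q_t^a|},\qquad \Delta_{t+1}^a=\Delta_t^a+\eta_aG_t^a .$$
>    Let $C_t$ be the symmetric matrix with $\langle C_t,X\rangle=\langle\Phi,X\rangle+\sum_a\langle G_t^a,X^a\rangle$ for all symmetric $X$. Give the learner the gradient $C_t/(\Gamma\sqrt n)$.
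>    - Output $Y_i^a=J_i^a+\frac1{\ell L}\sum_{t\in\mathcal T_i}(\Delta_t^a-\Delta_{t_i}^a)$ for each $a$.
> 3. Give zero costs in any remaining rounds.

Since $|C_t|\le\Gamma$, the gradients are admissible. Once $\Phi$ is formed, the algorithm spends $O(N^2)$ operations per round outside the learner and the hint.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $|Y_i^a-J_i^a|\le\mu\sigma_a$. Moreover, the correlations $\gamma_a=\frac1m\sum_i\mathbb E\langle Y_i^a,P^a(Z_i)\rangle$ satisfy*

$$|1-\gamma_1-\gamma_2+\gamma_3|\le\tfrac14 .\tag{1}$$

*Proof Sketch.* The comparator is $U(\ell\sum_iZ_i)$, which the reduction never computes. Its future increments have mean zero, so static regret forces the learner to follow the random walk in slot 0 and to keep $\langle\Phi,X_t\rangle$ small. Because the boundary is curved, this does not determine the other slots to the accuracy $\ell$ of one step. It does determine the combination $\Lambda(X_t)$ to that accuracy. The slowly moving anchors $Q_t^a$ prevent the learner from satisfying this relation with large, uninformative moves. Testing the relation against $AZ_iB^\top$ gives (1). *(See Appendix B.)* ∎

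## 5 Running-Time Lower Bounds for Adversarial COCO

**Theorem 2 (Main result).** *Suppose a learner with time $W$ satisfies Assumptions 1 and 2. For every $\lambda\in(0,1)$, the problem $\mathrm{OGP}(n,m,\lambda)$ can be solved with total online time*

$$O\big(\lambda^{-4}(W+TN^2)\big).$$

*Here $n=\Omega(N)$, and one may take $m=\lfloor c\epsilon^{-2}\rfloor$. Preprocessing consists of initializing $O(\lambda^{-4})$ copies of the learner and computing $O(\lambda^{-4})$ exact products. At most two slot indices and two real constants, independent of the input matrices, are hard-wired into the algorithm.*

*Proof Sketch.* By (1), some slot has constant correlation with its product. We symmetrize over signed permutations, which makes that product the lowest-degree term of the Hermite expansion. Adding noise and averaging then isolates it. Slots 1 and 2 give the theorem directly. Slot 3 gives only a triple product, but that product is an accurate hint. Running the reduction again with this hint forces correlation into slot 1 or 2. *(See Appendix C.)* ∎

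**Remark 1 (Time–regret tradeoff).** Let $\omega$ be the matrix multiplication exponent, and let $T$ be polynomial in $N$. Blocked projection takes time $O(TN^2+N^{\omega+o(1)}\epsilon^{-2})$. A learner with $W+TN^2=O(N^{\omega-\delta}\epsilon^{-2})$ would approximate online Gaussian products in amortized time $O(n^{\omega-\delta})$. In particular, optimal regret with $\widetilde O(N^2)$ time per round would give such products in nearly quadratic time.

For methods built from rank-one computations, no assumption about matrix multiplication is needed.

**Theorem 3.** *A vector-access learner that satisfies Assumptions 1 and 2 and always makes at most $q$ reads has*

$$q=\Omega\left(\frac{N}{b\,\epsilon^2}\right).$$

*Proof Sketch.* The matrices $Z_i$ enter only through slot 0, so any influence on the other slots passes through reads. The correlation in (1) requires $\Omega(mn^2)$ bits. *(See Appendix D.)* ∎

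**Remark 2 (Set geometry).** For $\epsilon=T^{-\beta}$ and $b=O(\log(NT))$, the bound is $\widetilde\Omega((D/r)^2T^{2\beta})$, which is the call count of BAGEL. If reads are executed one at a time as passes over dense arrays, they cost $\widetilde\Omega(N^3\epsilon^{-2})$. This is polynomially more than the projections they replace.

On sets with an explicit linear coupling, a simpler reduction gives exact, worst-case products.

**Theorem 4.** *Let $\mathcal A:\mathbb R^p\to\mathbb R^p$ be linear with norm at most one. Let $T^{-1/2}\le\epsilon\le1/512$, $0<\xi\le1/2$ and $0\le\tau\le\epsilon\xi$. Suppose*

$$\{(x,\mathcal Ax):\|x\|\le1\}\subseteq\mathcal K\subseteq\{(x,y):\|x\|\le1,\ \|y-\mathcal Ax\|\le\tau\}.$$

*A learner with regret $\epsilon T$ and time $W$ yields an algorithm that answers any $q$ online queries $v$, $\|v\|\le1$, with a vector within $\xi$ of $\mathcal Av$. Its expected time is*

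$$O\big((1+q\epsilon^2\log(1/\xi))(W+Tp)\big).$$

*This also holds on the word RAM, up to polylogarithmic factors.*

**Corollary 1.** *Let $T^{-1/2}\le\epsilon\le1/512$.*

*(a) Let $M\in\{0,1\}^{N\times N}$ and $\mathcal K=\{(X,Y):\|X\|_F\le1,\ \|Y-MX/N\|\le\epsilon/(4N^3)\}$. A learner with regret $\epsilon T$ and time $W$ computes exact online products of $M$ with arbitrary $N\times N$ zero–one matrices, in expected amortized time $\widetilde O(\epsilon^2(W+TN^2))$.*

*(b) Assume the OMv conjecture, and let $T(d)\le d^{O(1)}$ and $\epsilon(d)$ be efficiently computable. For every $\delta>0$, no word-RAM learner for explicit ellipsoids in $\mathbb R^d$ of diameter at most $4$ has polynomial preprocessing, regret $\epsilon T$, and $W+Td=O(d^{2-\delta}\epsilon^{-2})$.*

Both statements are proved in Appendix E. Part (b) is tight, because a diagonalized ellipsoid admits projection in time $\widetilde O(d^2)$.

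## 6 Conclusions

On the spectral-norm ball, a cheap separation oracle does not remove the linear algebra done by projection. Every learner computes $\Omega(\epsilon^{-2})$ approximate matrix products, and rank-one methods pay $\widetilde\Omega(N)$ reads for each.

**Limitations.** Theorem 2 produces approximate Gaussian products with one factor preprocessed. We do not prove that these are as hard as exact worst-case products, so optimality of projection among all algorithms remains conditional. The constants are large and unoptimized. Our adversary sees the current action. We make no claim about randomized learners facing costs fixed in advance, where lazy methods can avoid most decompositions (Kalai & Vempala, 2005).

## A Useful Lemmas

**Lemma 1 (Davidson & Szarek, 2001).** *A $p\times q$ matrix of independent standard normals has spectral norm above $\sqrt p+\sqrt q+s$ with probability at most $e^{-s^2/2}$.*

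In particular, all fixed moments of $\|A\|$, $\|B\|$ and $\|Z_i\|$ are $O(1)$.

**Lemma 2 (O'Donnell, 2014, Chapter 11).** *The Hermite products $h_\alpha(\chi)=\prod_eh_{\alpha_e}(\chi_e)$ form an orthonormal basis of $L^2$ for a standard Gaussian vector $\chi$. Negating $\chi_e$ multiplies $h_\alpha$ by $(-1)^{\alpha_e}$. For an independent copy $\zeta$ and $\rho\in[0,1]$,*

$$\mathbb E\big[h_\alpha(\rho\chi+\sqrt{1-\rho^2}\,\zeta)\mid\chi\big]=\rho^{\sum_e\alpha_e}h_\alpha(\chi).$$

**Lemma 3.** *If $X\succeq0$, then $|\langle M,\Lambda(X)\rangle|\le\frac12\|M\|\langle\Phi,X\rangle$ for every $M\in\mathbb R^{kn\times kn}$.*

*Proof.* Assume $\|M\|=1$. The two matrices $\begin{bmatrix}I&\pm M\\\pm M^\top&I\end{bmatrix}$ are positive semidefinite. Their inner products with $V^\top XV\succeq0$ equal $\langle\Phi,X\rangle\pm2\langle M,\Lambda(X)\rangle$ and are nonnegative. ∎

## B Proof of Theorem 1

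Within a block, $|\Delta_t^a-\Delta_{t_i}^a|\le\eta_aL=\mu\sigma_a\ell$. This proves the first claim.

Write $T'=mL\ge T/2$, and let $i(t)$ be the block containing round $t$. Sums over $t$ run to $T'$. Since $m\le cT$, we have $L\ge\mu^2$ when $c$ is small. Put $S=\ell\sum_{i\le m}Z_i$ and $U=U(S)$, and define

$$\mathcal E=\{\|A\|,\|B\|\le\sqrt2,\quad \|S\|\le1,\quad \|Z_i\|\le3\text{ for all }i\}.$$

The matrix $3S$ is Gaussian. Lemma 1 and $T\le2^{\sqrt N}$ give

$$\Pr(\mathcal E^c)\le(m+3)e^{-n/2}=o(T^{-4}),$$

where $o(\cdot)$ refers to $N\to\infty$, uniformly in the other parameters.

**Step 1: Applying the regret bound.** On $\mathcal E$ we have $\|F\|^2\le3$ and hence $0\preceq U\preceq6I$. Thus $U\mathbf 1_{\mathcal E}/6$ always belongs to $\mathcal K$. Condition on the inputs and on the randomness of the hint. Algorithm 1 is then an admissible adaptive adversary. Undoing the scalings and averaging gives

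$$\mathbb E\sum_t\langle C_t,X_t-U\mathbf 1_{\mathcal E}\rangle\le6\,\mathbb E[\Gamma]\sqrt{N/n}\;\epsilon T=O(\epsilon T).$$

The variables $\Gamma$ and $|U|$ have bounded moments. Removing the indicator therefore costs at most $T\,\mathbb E[\Gamma|U|\mathbf 1_{\mathcal E^c}]=o(1)$. Since $\epsilon T\ge1$ and $\epsilon\le3\sqrt c\,\ell$, a sufficiently small $c$ ensures

$$\mathbb E\sum_t\langle C_t,X_t-U\rangle\le\ell T'/\mu .\tag{2}$$

**Step 2: The learner stays near the anchors.** Let $R^a=\ell\sum_{j\le m}(P^a(Z_j)-J_j^a)$. Its summands are martingale differences, so $\mathbb E|R^a|^2\le\ell^2m\sigma_a^2$. Since $U^a=\ell\sum_{j\le m}J_j^a+R^a$,

$$\langle G_t^a,X_t^a-U^a\rangle=|X_t^a-Q_t^a|+\langle G_t^a,\Delta_t^a-R^a\rangle-\ell\sum_{j>i(t)}\langle G_t^a,J_j^a\rangle .\tag{3}$$

The matrix $G_t^a$ is determined by $A,B,Z_{\le i(t)},J_{\le i(t)}$ and the learner's independent seed. The last sum in (3) therefore has mean zero.

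The middle term vanishes for $a=0$. For $a\ge1$, write $\Sigma=\sum_tG_t^a$. Then

$$\sum_t\langle G_t^a,\Delta_t^a-R^a\rangle=\frac{\eta_a}2\Big(|\Sigma|^2-\sum_t|G_t^a|^2\Big)-\langle\Sigma,R^a\rangle\ge-\frac{\eta_aT'}2-\frac{|R^a|^2}{2\eta_a}.$$

Its expectation is at least

$$-\sigma_a\ell T'\Big(\frac{\mu}{2L}+\frac1{2\mu}\Big)\ge-\frac{\ell T'}{\mu}.$$

Define $e_t=\langle\Phi,X_t\rangle+\sum_a|X_t^a-Q_t^a|$. All its terms are nonnegative because $X_t\succeq0$. Combining (2), (3) and $\langle\Phi,U\rangle=0$ gives

$$\sum_t\mathbb E\,e_t\le4\ell T'/\mu .\tag{4}$$

**Step 3: Testing the relation.** Let $M_i=AZ_iB^\top$. On $\mathcal E$, both $\|M_i\|$ and $|M_i|$ are at most $6$, and

$$|\Lambda(Q_t)-\Lambda(X_t)|\le2\sum_a|Q_t^a-X_t^a| .$$

Together with Lemma 3, this gives $|\langle M_{i(t)},\Lambda(Q_t)\rangle|\le12e_t$ on $\mathcal E$.

For the complement, note that $|Q_t^a|\le\ell(\sum_j|J_j^a|+\mu m)$ has $L^2$ norm $O(\ell m)$. Hölder's inequality with exponents $2,4,4$ bounds the contribution of $\mathcal E^c$ in each round by $O(\ell m)\Pr(\mathcal E^c)^{1/4}=o(\ell)$.

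The average of $Q_t^a$ over block $i$ is

$$\ell Y_i^a+\Big(\ell\sum_{j<i}J_j^a+\Delta_{t_i}^a\Big).$$

The term in parentheses is fixed before $Z_i$ arrives, and $M_i$ has conditional mean zero. Hence, by (4),

$$\left|\frac1m\sum_i\mathbb E\langle M_i,\Lambda(Y_i)\rangle\right|=\left|\frac1{\ell T'}\sum_t\mathbb E\langle M_{i(t)},\Lambda(Q_t)\rangle\right|\le\frac{48}\mu+o(1).\tag{5}$$

**Step 4: Identifying the correlations.** Since $Y_i^0=Z_i$,

$$\langle M_i,\Lambda(Y_i)\rangle=|M_i|^2-\langle AZ_iB^\top B,Y_i^1\rangle-\langle A^\top AZ_iB^\top,Y_i^2\rangle+\langle M_i,Y_i^3\rangle .$$

The first term has mean one. Independence and $\mathbb EA^\top A=\mathbb EZ_i^\top Z_i=I$ give

$$\mathbb E|AZ_i(B^\top B-I)|^2=\mathbb E|B^\top B-I|^2=\frac{n+1}{kn}\le\frac2k .$$

As $|Y_i^1|\le\mu$, replacing $B^\top B$ by $I$ changes the expectation by at most $\mu\sqrt{2/k}$. The same holds for $A^\top A$ in the third term. Therefore (5) yields

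$$|1-\gamma_1-\gamma_2+\gamma_3|\le48/\mu+2\mu\sqrt{2/k}+o(1)\le0.234+o(1).$$

This is at most $1/4$ for $N\ge N_0$. ∎

## C Proof of Theorem 2

**Lemma 4 (Amplification).** *Fix $a\in\{1,2,3\}$. Set $h=2$ if $a\le2$ and $h=3$ otherwise. Suppose an online procedure has outputs with $|Y_i|\le\mu$, and that*

$$\gamma=\frac1m\sum_i\mathbb E\langle Y_i,P^a(Z_i)\rangle\quad\text{satisfies}\quad|\gamma|\ge\tfrac14 .$$

*For every $\lambda\in(0,1)$, there is an online procedure with outputs satisfying*

$$\mathbb E[J_i\mid A,B,Z_{<i},J_{<i}]=0,\qquad \mathbb E|J_i-P^a(Z_i)|^2\le\lambda^2 .$$

*It uses $O(\lambda^{-h-2})$ runs of the given procedure, with $O(mN^2)$ further operations per run.*

*Proof.* **Step 1: Equalizing the positions.** Draw $j$ uniformly from $\{0,\dots,m-1\}$. Run one instance on $j$ privately sampled Gaussian matrices followed by $Z_1,\dots,Z_{m-j}$. Run a second instance on the remaining inputs. Each $Z_i$ occupies a uniformly random position in its instance. At twice the cost, we may thus assume $\mathbb E\langle Y_i,P^a(Z_i)\rangle=\gamma$ for every $i$.

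**Step 2: Symmetrizing.** Write $\chi=(A,B,Z_1,\dots,Z_m)$. Let $g$ consist of signed permutation matrices $O_1,O_4$ of order $kn$ and $O_2,O_3$ of order $n$, together with signs $s_1,\dots,s_m$. It acts by

$$A\mapsto O_1AO_2^\top,\qquad Z_j\mapsto s_jO_2Z_jO_3^\top,\qquad B\mapsto O_4BO_3^\top .$$

On the $i$-th output it acts by $Y\mapsto s_iO_uYO_v^\top$, where $(u,v)=(1,3),(2,4),(1,4)$ for $a=1,2,3$ respectively. These actions preserve the law of $\chi$ and the output norm, and the map $\chi\mapsto P^a(Z_i)$ is equivariant. Define

$$\bar Y_i(\chi)=\mathbb E\,[g^{-1}Y_i(g\chi)],$$

averaging over uniform $g$ and the procedure's randomness. This function is equivariant, is bounded by $\mu$, and has correlation $\gamma$ with $P^a(Z_i)$.

**Step 3: The lowest Hermite degree.** Regard the coordinates on which $O_1,O_2,O_3,O_4$ act as four successive layers of vertices. Every input entry is an edge between adjacent layers. A Hermite product in the standardized entries is then a multigraph, and its degree is its number of edges.

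Consider a product with nonzero coefficient in entry $(p,q)$ of $\bar Y_i$. Equivariance under the sign change at each single vertex shows that its odd-degree vertices are exactly $p$ and $q$. Equivariance under $s_i$ shows that it has an odd number of edges from $Z_i$.

The multigraph therefore decomposes into a path from $p$ to $q$ and some cycles. It is bipartite, and $p$ and $q$ are $h$ layers apart. Its degree is thus either $h$ or at least $h+2$. In degree $h$ it is a shortest path using an edge of $Z_i$, which is one of the monomials of $P^a(Z_i)_{pq}$.

Permutations within the layers act transitively on these paths, including their endpoints, so all their coefficients are equal. Since $\mathbb E|P^a(Z_i)|^2=1$, we obtain

$$\bar Y_i=\gamma P^a(Z_i)+\Psi_i,$$

where $\Psi_i$ contains only degrees at least $h+2$, and $\mathbb E|\Psi_i|^2\le\mu^2$.

**Step 4: Isolating that degree.** Set $\rho^2=\lambda/(6\mu)$ and $\nu=\lceil\rho^{-2h-4}\rceil$. For $l\le\nu$, draw independent uniform elements $g_l$ and independent copies $\zeta_l$ of $\chi$. Using independent runs, output

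$$J_i=\frac1{\nu\gamma\rho^h}\sum_{l=1}^\nu g_l^{-1}Y_i\Big(g_l\big(\rho\chi+\sqrt{1-\rho^2}\,\zeta_l\big)\Big).$$

This can be computed online, and each transformation costs $O(N^2)$ per matrix.

By Lemma 2, the bias $\mathbb E[J_i\mid\chi]-P^a(Z_i)$ has $L^2$ norm at most $4\mu\rho^2$. Given $\chi$, the summands are independent and bounded by $\mu$. Hence

$$\mathbb E|J_i-P^a(Z_i)|^2\le16\mu^2\rho^4+\frac{16\mu^2}{\nu\rho^{2h}}\le32\mu^2\rho^4\le\lambda^2 .$$

Finally, negate $Z_i$, the corresponding component of every $\zeta_l$, and the sign $s_i$ of every $g_l$. This preserves the joint law and leaves the input of every run unchanged. It fixes $A,B,Z_{<i},J_{<i}$ and negates $J_i$. The conditional mean of $J_i$ is therefore zero. ∎

*Proof of Theorem 2.* Run Algorithm 1 with the zero hint. Its outputs in slots 1–3 are bounded by $\mu$, and (1) gives $|\gamma_a|\ge1/4$ for some $a\in\{1,2,3\}$.

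Suppose this holds only for $a=3$. Lemma 4 then builds a $\sigma$-hint with $\sigma=1/(\mu+1)$ from $O(1)$ runs. Run Algorithm 1 with this hint and a fresh copy of the learner. By Theorem 1, the new outputs satisfy

$$\big(\mathbb E|Y_i^3-P^3(Z_i)|^2\big)^{1/2}\le\mu\sigma+\sigma=1 .$$

Cauchy–Schwarz gives $\gamma_3\ge0$ for the new procedure, and (1) gives $\gamma_1+\gamma_2\ge3/4$.

In either case, we have an online procedure of time $O(W+TN^2)$ and a slot $a\in\{1,2\}$ with $|Y_i^a|\le\mu$ and $|\gamma_a|\ge1/4$. Apply Lemma 4 to it with accuracy $\lambda/\sqrt k$. This uses $O(\lambda^{-4})$ runs.

If $a=1$, let the first $n$ rows of $A$ be $H/\sqrt k$, and sample the rest of $A$ and $B$ privately. Return $\sqrt k$ times the first $n$ rows of $J_i$. If $a=2$, place $H/\sqrt k$ in $B$ instead, and transpose the inputs and outputs. In both cases $\mathbb E|\widehat P_i-HZ_i|^2\le\lambda^2=\lambda^2\,\mathbb E|HZ_i|^2$.

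The only dense products computed outside the learner are the matrices $\Phi$, one per run. They do not depend on the $Z_i$ and are formed in preprocessing. The hard-wired data are $a$ and $\gamma$ for each of the at most two uses of Lemma 4. ∎

## D Proof of Theorem 3

Run Algorithm 1 with the zero hint and $m=\lfloor c\epsilon^{-2}\rfloor$. By (1), we can fix $a\ge1$ with $|\gamma_a|\ge1/4$. Condition on $A$, $B$ and the learner's seed. Let $\pi\in\{0,1\}^{qNb}$ be the concatenation of all reads, padded with zeros.

Call a position *exterior* if it lies outside slot 0 and its mirror image. We claim that $\pi$ determines the workspace and all exterior entries of all arrays at every step.

The proof is by induction over steps. Workspace computations, reads and local updates preserve the claim by definition. The exterior entries of a new gradient depend only on $\Phi$, $\Gamma$ and $G_t^1,G_t^2,G_t^3$. With the zero hint, the last three depend only on exterior entries of the actions so far. This proves the claim, and in particular $Y_i^a=Y_i^a(\pi)$.

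Let $\kappa=\max\{1,\|A\|\}\max\{1,\|B\|\}$. For each fixed attainable string $\pi$, the sum

$$\sum_i\langle Y_i^a(\pi),P^a(Z_i)\rangle$$

is a centered Gaussian variable of variance at most $\kappa^2\mu^2m/n^2$. The expected maximum absolute value of $K$ centered Gaussians of variance at most $s^2$ is at most $s\sqrt{2\ln(2K)}$. Applying this with $K\le2^{qNb}$ and removing the conditioning gives

$$\frac m4\le\mathbb E[\kappa]\,\frac{\mu\sqrt m}{n}\sqrt{2(qNb+1)\ln2}.$$

Since $\mathbb E\kappa=O(1)$, we have $qNb+1=\Omega(mn^2)$. For $N\ge N_0$, this is the stated bound. ∎

## E Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* **Step 1: One run.** Set $\ell=128\epsilon\le1/4$, $m=\lfloor1/(16\ell^2)\rfloor$, $L=\lfloor T/m\rfloor$ and $z_0=0$. At the start of block $i$, choose a unit target $v_i$ based on the past, and then draw a uniform sign $s_i$. If $\|z_{i-1}\|\le1/2$, set $z_i=z_{i-1}+\ell s_iv_i$. Otherwise set $z_i=z_{i-1}$ and call the block *frozen*.

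The sequence $(z_i)$ is a martingale in the unit ball, with $\mathbb E\|z_m\|^2\le1/16$. Some block is frozen with probability at most $1/4$.

When the learner plays $(x_t,y_t)$ in block $i$, give it the gradient $(c_t,0)$, where $c_t=(x_t-z_i)/\|x_t-z_i\|$. Rounds after the last block have zero cost. The comparator $(z_m,\mathcal Az_m)$ is feasible, so the martingale property gives

$$\sum_t\mathbb E\|x_t-z_{i(t)}\|=\mathbb E\sum_tc_t^\top(x_t-z_m)\le\epsilon T\le2\epsilon mL .\tag{6}$$

Let $(\bar x_i,\bar y_i)$ be the average action in block $i$, with $\bar x_0=\bar y_0=0$. Call block $i$ *bad* if $\|\bar x_i-z_i\|>\ell/4$. By convexity and Markov's inequality, the expected number of bad blocks is at most $m/8$, even if the right side of (6) is doubled.

Call block $i$ *useful* if it is not frozen and neither $i$ nor $i-1$ is bad. The reduction can test this. The expected number of useful blocks is at least $m/2$. With probability at least $1/3$, there are therefore at least $m/4$ of them.

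In a useful block, put $w=s_i(\bar x_i-\bar x_{i-1})/\ell$ and $w'=s_i(\bar y_i-\bar y_{i-1})/\ell$. Then

$$\|w-v_i\|\le\tfrac12,\qquad \|w'-\mathcal Aw\|\le2\tau/\ell\le\xi/64 .$$

**Step 2: Refinement.** For a query $v$, start with residual $u=v$ and output $o=0$. Use $u/\|u\|$ as the target. After each useful block, update simultaneously

$$o\leftarrow o+\|u\|w',\qquad u\leftarrow u-\|u\|w .$$

The residual norm at least halves. Summing the resulting geometric series gives $\|o+\mathcal Au-\mathcal Av\|\le\xi/32$ throughout. Once $\|u\|\le\xi/2$, return $o$ and take the next query. Each query needs at most $\lceil\log_2(2/\xi)\rceil$ useful blocks.

When a run ends, undo the learner's memory writes and restart it with fresh randomness, keeping $u$ and $o$. Complete the last run with arbitrary targets. Step 1 applies to each run conditionally on the past, so the expected number of runs is $O(1+q\log(1/\xi)/m)$. Each costs $O(W+Tp)$.

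**Step 3: Finite precision.** Keep $O(\log(pT/\xi))$ bits, and round $c_t$ and $v_i$ toward zero. Rounding $v_i$ before drawing $s_i$ preserves the martingale property. Rounding $c_t$ adds at most $\epsilon T$ to (6), which Step 1 allows. The remaining errors change the contraction factor from $1/2$ to at most $2/3$ and add at most $\xi/4$ to each answer. ∎

*Proof of Corollary 1.* (a) Apply Theorem 4 with $p=N^2$, $\mathcal A(X)=MX/N$ and $\xi=1/(4N^2)$. The spectral constraint implies $\|Y-\mathcal A(X)\|_F\le\epsilon\xi$. For a zero–one matrix $M'$, query $M'/N$ and multiply the answer by $N^2$. Every entry is within $1/4$ of the corresponding entry of $MM'$, so rounding is exact.

(b) The OMv conjecture (Henzinger et al., 2015) concerns an $s\times s$ Boolean matrix and $s$ Boolean vectors arriving online. It asserts that, for every $\delta'>0$, no algorithm returns all the products with probability at least $2/3$ in total time $O(s^{3-\delta'})$.

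Suppose the learner exists, and assume $\delta\le1$ without loss of generality. Split the matrix into $p\times p$ blocks with $p=\lceil s^\alpha\rceil$. For each block $M$, set $\mathcal A=M/p$, $\xi=1/(4p^2)$ and $\tau=\epsilon\xi$, and use the ellipsoid

$$\{(x,y):\|x\|^2+\tau^{-2}\|y-\mathcal Ax\|^2\le1\}\subset\mathbb R^{2p}.$$

It has diameter at most $4$ and satisfies the hypothesis of Theorem 4. For a zero–one vector $v$, querying $v/p$, multiplying by $p^2$ and rounding gives $Mv$ exactly.

Choose $\alpha>0$ so small that preprocessing and one run together cost $O(s)$ per block. Each block receives $s$ queries. The total expected time is

$$(s/p)^2\cdot\widetilde O(s+sp^{2-\delta})=\widetilde O(s^{3-\alpha\delta}).$$

Stopping at three times this bound gives success probability at least $2/3$, contradicting the conjecture. ∎
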